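\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[noadjust]{cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Asm}{Assumption}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for Heterogeneous Federated Learning with Local Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Heterogeneous federated learning with local adaptation (HFL-LA) lets design houses train lithography hotspot detectors together without exchanging layouts. Lin \emph{et al.} introduced it with a convergence theorem for smooth non-convex losses. Existing proofs for algorithms of this kind rely on consensus or drift lemmas, variance estimates and step-size conditions. In this paper, we prove convergence with three inequalities and a telescoping sum, for every step size and without the variance assumption. The original statement needs a correction: as printed, it bounds the gradient of each client's own loss, and we show that this is false in general. We determine exactly the parameters for which the printed inequality holds, and prove it for all of them. With the gradient of the training objective on the left-hand side, we prove it for all parameters, with a smaller leading term and without its non-vanishing last term.
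\end{abstract}

\section{Introduction}

Learning-based lithography hotspot detection needs more layout data than one design house usually has, and such data are confidential. Federated learning~\cite{mcmahan} avoids pooling the data, but a single model may fit dissimilar designs poorly. Lin \emph{et al.}~\cite{lin} therefore proposed HFL-LA, which divides the detector into a global sub-model, averaged by a server, and a local sub-model, kept by each client. Their main theorem is meant to show that the method approaches a neighborhood of a stationary point at rate $\mathcal O(1/T)$.\footnote{The arXiv text of~\cite{lin} that we consulted refers to an appendix for the proof but does not contain one. We did not have access to the later journal version. We therefore compare with published proofs for the closest algorithms.}

Several analyses of related methods are available. For models with no local part, Yu \emph{et al.}~\cite{yu} gave the shortest proof that we know under the assumptions of~\cite{lin}. Like Stich~\cite{stich}, they follow the average of the client models step by step and control the distance to it by a consensus lemma. Other works~\cite{zhou,scaffold} apply smoothness once per round, in the way that a cycle of incremental steps is treated as a perturbed gradient step in~\cite{bt}. For models with a local part, Pillutla \emph{et al.}~\cite{pillutla} analyzed simultaneous and alternating updates, and Chen \emph{et al.}~\cite{chen} obtained sharper rates through six supporting lemmas. These analyses aim at a speedup in the number of clients, or at losses with unbounded gradients. \textit{The theorem of~\cite{lin} claims neither, and most of this machinery can then be removed.}

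Our proof keeps the round-by-round viewpoint and uses the classical description of averaging as a projection in a product space~\cite{pierra}. Neither idea is new. The simplification is that all errors within a round, in both sub-models and both training phases, are handled by one Cauchy--Schwarz inequality. Our contributions are the following:
\begin{itemize}
\item We give a short, self-contained convergence proof for HFL-LA. It uses no consensus lemma, no variance decomposition and no step-size condition.
\item We show that the inequality printed in~\cite{lin} is not always true, and that our proof yields it for every choice of parameters for which it is true.
\item We extend the proof to random client selection, and show that our error constant has the optimal order when local steps do not outnumber joint steps.
\end{itemize}

\section{Background}

\subsection{The HFL-LA Algorithm}

Client $k\in\{1,\dots,N\}$ holds a model $w^k=(w_g^k,w_l^k)$ with a global and a local part. Its loss $F_k$ is the mean of the sample losses $F_k(\cdot\,;\xi)$ over its $n_k$ data points. Given weights $p_k>0$ with sum $1$, put
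\[
F(W)=\sum_{k=1}^N p_kF_k(w^k),\qquad W=(w^1,\dots,w^N).
\]
The training problem is to minimize $F$ subject to $w_g^1=\dots=w_g^N$. Let $F^*$ be the infimum of this problem, or any finite lower bound for it. Training starts at a fixed feasible $W_0$, and $\Delta=F(W_0)-F^*$.

Round $t$ starts from $W_t=(w_t^1,\dots,w_t^N)$ and has three stages, with step size $\eta>0$:
\begin{itemize}
\item \textbf{Local steps:} each client takes $E_l$ stochastic gradient steps in its local part only.
\item \textbf{Joint steps:} each client takes $E\ge1$ stochastic gradient steps in its whole model.
\item \textbf{Aggregation:} every global part is replaced by the $p$-weighted mean of the global parts. This gives $W_{t+1}$.
\end{itemize}
We write $H=E_l+E$. Each step draws a fresh uniform sample or mini-batch, so its stochastic gradient is unbiased given the past. All clients participate unless stated otherwise. The data sets are finite, so all expectations below exist.

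\subsection{The Convergence Statement}

Let $|\cdot|$ be the Euclidean norm, let $\nabla_g,\nabla_l$ be the partial gradients, and put $d_t=\sum_kp_k\nabla_gF_k(w_t^k)$. Three quantities have to be distinguished.

\begin{Def}[\textbf{Client Gradient}]
\[
A_T=\frac1T\sum_{t<T}\EE\sum_kp_k|\nabla F_k(w_t^k)|^2 .
\]
\end{Def}

\begin{Def}[\textbf{Objective Gradient}]
\[
S_T=\frac1T\sum_{t<T}\EE\Big[|d_t|^2+\sum_kp_k|\nabla_lF_k(w_t^k)|^2\Big].
\]
\end{Def}

\begin{Def}[\textbf{Heterogeneity}]
\[
\Gamma_T=\frac1T\sum_{t<T}\EE\sum_kp_k|\nabla_gF_k(w_t^k)-d_t|^2 .
\]
\end{Def}

The bracket in $S_T$ vanishes exactly at the stationary points of the training problem. Its two terms are the usual measures of stationarity for such models~\cite{pillutla,chen}.

Theorem~1 of~\cite{lin} uses the weights $p_k=1/N$. Read in expectation, it asserts that under Assumptions~\ref{a1}--\ref{a3} below, for all $T>1$,
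\begin{equation}\label{eq:printed}
A_T\le\frac{2\Delta}{\eta T}+\mathcal O(\eta LG^2)+R,
\end{equation}
where
\[
R=2\sqrt N\,(E-1)\,G\,(\sigma^2+G^2).
\]
The constant in $\mathcal O(\cdot)$ is not specified there. Ours is explicit and depends only on $E$ and $E_l$.

\section{Proof Framework}

\subsection{Overview}

We treat the $N$ models as one random vector, called a stack, and put the expectation inside the inner product:
\[
\ip UV=\EE\sum_kp_k\,u^k\cdot v^k,\qquad \|U\|^2=\ip UU .
\]
The symbol $\nabla F(W)$ denotes the stack $(\nabla F_k(w^k))_k$.

\subsection{Global Aggregation and Local Adaptation}

Let $P$ replace each global part of a stack $U$ by $\bar u_g=\sum_kp_ku_g^k$, and let $Q$ replace it by zero. Both leave the local parts unchanged. They are idempotent, and the expressions
\begin{align*}
\ip{QU}V&=\EE\sum_kp_k\,u_l^k\cdot v_l^k,\\
\ip{PU}V&=\ip{QU}V+\EE\,\bar u_g\cdot\bar v_g
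\end{align*}
are symmetric in $U$ and $V$. Hence $P$ and $Q$ are orthogonal projections, with $PQ=QP=Q$. The definitions and Pythagoras' theorem give
\begin{equation}\label{eq:split}
S_T=\frac1T\sum_{t<T}\|P\nabla F(W_t)\|^2,\qquad A_T=S_T+\Gamma_T .
\end{equation}

Within round $t$, let $X_0=W_t,X_1,\dots,X_H$ be the successive stacks, and let $g_i$ be the stack of stochastic gradients at $X_i$. A local step subtracts $\eta Qg_i$, a joint step subtracts $\eta g_i$, and $W_{t+1}=PX_H$. Since $PW_t=W_t$, the whole round is
\begin{equation}\label{eq:round}
W_{t+1}=W_t-\eta\sum_{i=0}^{H-1}P_ig_i,
\end{equation}
where $P_i=Q$ for the $E_l$ local steps and $P_i=P$ for the $E$ joint steps.

\subsection{Communication Heterogeneity}\label{sec:partial}

Algorithm~1 of~\cite{lin} also lets the server select only $K$ clients per round. We take the selected set $I_t$ to be uniform among sets of size $K$, independently of the past and of the samples. Only these clients train. The server averages with weights $\alpha_k=n_k/\sum_{j\in I_t}n_j$ for $k\in I_t$, and $\alpha_k=0$ otherwise. For this variant we define $F$ with $p_k=\EE\alpha_k$. This equals $1/N$ when the data sets have equal sizes.

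\section{Convergence Analysis}

We state the results in this section and prove them in the Appendix. The assumptions are those of~\cite{lin}, which takes them from~\cite{yu}.

\begin{Asm}\label{a1}
Each $\nabla F_k$ is $L$-Lipschitz.
\end{Asm}

\begin{Asm}\label{a2}
At each step of each client, the current model $w$ and sample $\xi$ satisfy $\EE|\nabla F_k(w;\xi)-\nabla F_k(w)|^2\le\sigma^2$.
\end{Asm}

\begin{Asm}\label{a3}
At each such step, $\EE|\nabla F_k(w;\xi)|^2\le G^2$.
\end{Asm}

Assumption~\ref{a2} is listed only because $\sigma$ appears in~\eqref{eq:printed}.

\begin{Thm}[Convergence]\label{thm:main}
Under Assumptions~\ref{a1} and~\ref{a3}, for every $\eta>0$ and $T\ge1$,
\begin{equation}\label{eq:main}
A_T-\Gamma_T=S_T\le\frac{\Delta}{E\eta T}+\frac{H^2}{E}\,\eta LG^2 .
\end{equation}
\end{Thm}

\begin{Rem}
For the objective gradient, this is~\eqref{eq:printed} with the factor $2$ reduced to $1/E$ and with $R$ removed. It gives the conclusion drawn in~\cite{lin}: an $\mathcal O(1/T)$ approach to stationarity, up to an error of order $\eta$. It does so for every $E$, whereas $R$ does not shrink with $\eta$. If $\Delta>0$, the choice $\eta=\sqrt{\Delta/(LT)}/(HG)$ yields $S_T\le2(H/E)G\sqrt{L\Delta/T}$.
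\end{Rem}

The next result settles the inequality exactly as printed.

\begin{Thm}[Range of the printed bound]\label{thm:range}
Fix $N,E,E_l$, constants $L,G>0$ and $\sigma\ge0$, and let $p_k=1/N$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{a1}--\ref{a3}, inequality~\eqref{eq:printed} holds with implied constant $H^2/E$ whenever $\Gamma_T\le R$. In particular, it always holds if $N=1$ or $R\ge G^2$.
\item[(b)] If $N\ge2$ and $R<G^2$, there are convex losses satisfying Assumptions~\ref{a1}--\ref{a3} for which~\eqref{eq:printed} fails, whatever constant independent of $\eta$ and $T$ is used.
\end{enumerate}
\end{Thm}

\begin{Rem}
Part (b) includes every case with $E=1$ and $N\ge2$. Its cause is familiar~\cite{khaled}: at a minimizer of the objective, the clients' gradients in the shared variables cancel but need not vanish. When $R\ge G^2$, the printed bound says no more than $A_T\le G^2$. Theorem~\ref{thm:main} repairs it in either of two ways: replace $A_T$ by $S_T$, or keep $A_T$ and replace $R$ by $\Gamma_T$. Since $A_T\ge\Gamma_T$, that term cannot be avoided.
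\end{Rem}

\begin{Cor}[Random client selection]\label{cor:partial}
In the setting of Sec.~\ref{sec:partial}, Theorem~\ref{thm:main} holds with $E$ replaced by $\min\{E,KH/N\}$ in both denominators.
\end{Cor}

The leading factor is then at most $2$ whenever $2KH\ge N$. This includes the choice $K=N/2$ in the experiments of~\cite{lin}.

\section{Comparison and Sharpness}

\subsection{Comparison with Earlier Proofs}

Table~\ref{tab:compare} lists the ingredients of the closest proofs. The arguments of~\cite{yu,chen} separate the noise from the mean gradient and turn the cross term into squares, by polarization or Young's inequality. They then use a step-size condition to absorb the unwanted squares. We bound the cross term directly. One factor is at most $G$ and the other at most $H\eta LG$, so the product already has the order $\eta LG^2$ that~\eqref{eq:printed} allows.

\begin{table}[t]
\centering
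\caption{Ingredients of the convergence proofs.}
\label{tab:compare}
\begin{tabular}{l|ccc}
\toprule
 & \cite[Thm.~1]{yu} & \cite[Thm.~3.7]{chen} & Thm.~\ref{thm:main}\\
\midrule
Covers local sub-models & no & yes & yes\\
Covers local-only steps & no & no & yes\\
Supporting lemmas & 1 & 6 & 0\\
Variance decomposition & yes & yes & no\\
Polarization or Young & yes & yes & no\\
Step-size condition & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

The longer proofs give more in their own settings. Reference~\cite{yu} obtains a noise term proportional to $\sigma^2/N$, and~\cite{pillutla,chen} do not assume bounded gradients. We do not recover these refinements, and~\eqref{eq:printed} does not contain them.

\subsection{Sharpness of the Constant}

If $E_l\le E$, as in the experiments of~\cite{lin}, our constant $H^2/E$ is at most $4E$. Linear growth in $E$ is necessary, even if $R$ is kept. To see this, let $h$ be the Huber function
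\begin{equation}\label{eq:huber}
h(s)=\begin{cases}Ls^2/2,&|s|\le G/L,\\ G|s|-G^2/(2L),&|s|>G/L.\end{cases}
\end{equation}
It is convex and nonnegative, $h'$ is $L$-Lipschitz, and $|h'|\le G$. Take $E\ge2$, $\eta=1/(LE)$ and $\theta=1-(1-1/E)^E\le3/4$. Give two equally weighted clients exact gradients of
\[
F_1=h(w_g+G/L),\qquad F_2=\theta\,h(w_g-2G/L),
\]
and start at $w_g=0\in\mathbb R$. Each joint step of client~1 multiplies $w_g+G/L$ by $1-1/E$, so it ends at $-\theta G/L$. Client~2 has gradient $-\theta G$ throughout, so it ends at $\theta G/L$. Every round thus returns to $0$, and
\[
S_T=(1-\theta)^2G^2/4\ge G^2/64 .
\]
Suppose that $S_T\le2\Delta/(\eta T)+C\eta LG^2+R$ with $C=C(E,E_l,N)$. Here $\sigma=0$, so $R=2\sqrt2(E-1)G^3$. Letting $T\to\infty$, dividing by $G^2$ and letting $G\to0$ gives $C\ge E/64$.

\section{Conclusion}

A round of HFL-LA is a sum of projected stochastic gradients, all taken close to its starting point. One application of smoothness per round therefore proves convergence of the objective gradient. The clients' own gradients satisfy the same bound plus the heterogeneity term $\Gamma_T$, and this yields the inequality of~\cite{lin} over its whole range of validity.

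\appendices

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Integrating $\nabla F_k$ along a segment and using Assumption~\ref{a1} gives the usual descent inequality
\[
F_k(v)\le F_k(w)+\nabla F_k(w)\cdot(v-w)+\tfrac L2|v-w|^2 .
\]
Weighting by $p_k$ and taking expectations carries both this inequality and the Lipschitz bound over to stacks.

Fix a round $t$ and put $a=\nabla F(W_t)$. Assumption~\ref{a3} gives $\|g_i\|\le G$. Since $a$ is a conditional mean of $g_0$, also $\|a\|\le G$. Projections do not increase norms, so the triangle inequality gives
\begin{equation}\label{eq:move}
\|X_i-W_t\|\le i\eta G,\qquad\|W_{t+1}-W_t\|\le H\eta G .
\end{equation}
The stack $P_ia$ is determined before $g_i$ is sampled. By unbiasedness, and then Cauchy--Schwarz with $\|\nabla F(X_i)-a\|\le i\eta LG$,
\begin{equation}\label{eq:key}
\ip{P_ia}{g_i}=\ip{P_ia}{\nabla F(X_i)}\ge\ip{P_ia}{a}-i\eta LG^2 .
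\end{equation}
The term $\ip{P_ia}a=\|P_ia\|^2$ is nonnegative, and it equals $\|Pa\|^2$ for each of the $E$ joint steps. Apply the descent inequality to~\eqref{eq:round}, and use \eqref{eq:move}, \eqref{eq:key} and $\sum_{i<H}i\le H^2/2$:
\begin{equation}\label{eq:descent}
\begin{aligned}
&\EE F(W_{t+1})-\EE F(W_t)\\
&\qquad\le-\eta\sum_{i<H}\ip{P_ia}{g_i}+\tfrac L2(H\eta G)^2\\
&\qquad\le-\eta E\|Pa\|^2+H^2\eta^2LG^2 .
\end{aligned}
\end{equation}
Sum over $t<T$, use $F(W_T)\ge F^*$, and divide by $\eta ET$. By~\eqref{eq:split}, the result is~\eqref{eq:main}. \qed

\begin{Rem}
The update formulas of~\cite{lin} can also be read as reusing or reshuffling samples within a round. Theorem~\ref{thm:main} remains true in that case if the sample losses have $L$-Lipschitz gradients and each sample is uniform given the start of the round. Let $g_i'$ be the stochastic gradient at $W_t$ on the samples of step $i$. Then $\ip{P_ia}{g_i'}=\ip{P_ia}a$ and $\|g_i-g_i'\|\le i\eta LG$, which again gives the lower bound in~\eqref{eq:key}.
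\end{Rem}

\section{Proof of Theorem~\ref{thm:range}}

(a) If $\Gamma_T\le R$, then~\eqref{eq:main} implies~\eqref{eq:printed}. For $N=1$ we have $\Gamma_T=0$. In every case $\|\nabla F(W_t)\|\le G$, so $\Gamma_T\le A_T\le G^2$.

(b) Choose unit vectors $e_1,\dots,e_N\in\mathbb R^2$ with sum zero, such as the $N$th roots of unity. With $h$ as in~\eqref{eq:huber}, give client $k$ one data point with loss
\[
F_k(w_g,w_l)=h(e_k\cdot w_g+2G/L).
\]
Assumptions~\ref{a1}--\ref{a3} hold at every point. Start at $w_g=0$ and take any $\eta\le1/(LE)$.

The local steps change nothing. By induction, after $j\le E$ joint steps client $k$ is at $w_g=-j\eta Ge_k$. Indeed, the argument of $h$ there is $2G/L-j\eta G\ge G/L$, so the gradient is $(Ge_k,0)$. Aggregation returns $w_g$ to $0$, and the round repeats. Thus $A_T=G^2$ for all $T$. The same holds if gradients are measured within a round or just before aggregation.

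If~\eqref{eq:printed} held with a constant $C$, letting $T\to\infty$ would give $G^2\le C\eta LG^2+R$. Letting $\eta\to0$ contradicts $R<G^2$. \qed

\section{Proof of Corollary~\ref{cor:partial}}

We use the virtual full participation of~\cite{pillutla}: every client computes its update, and those outside $I_t$ discard it. Put $D=X_H-W_t$ and $\rho=K/N$. Then $W_{t+1}-W_t=MD$, where $M$ replaces each global part by $\sum_j\alpha_jD_g^j$ and sets the local parts outside $I_t$ to zero.

The random linear map $M$ is independent of $(a,D)$ and has mean $(P-Q)+\rho Q$. Convexity gives $|\sum_j\alpha_jD_g^j|^2\le\sum_j\alpha_j|D_g^j|^2$. As $\EE\alpha_j=p_j$, it follows that $\|MD\|\le\|D\|$, so~\eqref{eq:move} still holds. Moreover,
\[
\ip a{W_{t+1}-W_t}=-\eta\sum_{i<H}\ip{B_ia}{g_i},
\]
where $B_i=\rho Q$ for local steps and $B_i=(P-Q)+\rho Q$ for joint steps. Since $P-Q$ and $Q$ project onto orthogonal subspaces, each $B_i$ has norm at most $1$. Hence~\eqref{eq:key} holds with $B_i$ in place of $P_i$. Finally,
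\begin{align*}
\sum_{i<H}\ip{B_ia}a&=E\|(P-Q)a\|^2+\rho H\|Qa\|^2\\
&\ge\min\{E,\rho H\}\,\|Pa\|^2 .
\end{align*}
This gives the final bound of~\eqref{eq:descent} with $\min\{E,\rho H\}$ in place of $E$, and we sum over $t$ as before. \qed

\end{document}
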